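# Exact Worst-Case Gain Conditions for Continuous-Time Decentralized Online Estimation With Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous-time consensus+innovations estimator over a fixed digraph, with noise-free linear measurements, bounded random measurement matrices and noisy links. Fu, Chen and Li proved mean square convergence under stochastic persistence of excitation, for gains with square integrable power-law decay. We characterize the deterministic, nonnegative, locally bounded gains for which excitation guarantees convergence. The gains may oscillate or tend to infinity. A scalar variational problem gives one criterion for mean square convergence and one for almost sure convergence. On a strongly connected digraph with jointly excited nodes, the criteria are sufficient even if the measurement matrices depend on the noises and the noise intensities grow linearly with the error. They are also necessary for convergence under every such measurement process, provided that there are at least two nodes, the parameter has dimension at least two, and the noise intensities are constant and not all zero. For an innovation gain $(t+1)^{-a}$ and a consensus gain $(t+1)^{-b}$, both criteria reduce to $|a|\le1$, $b\le1$ and $|a|<2b$. The corresponding criteria under the stronger excitation condition of Fu, Chen and Li are also obtained.

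**Index Terms.** Decentralized online estimation, continuous-time algorithm, persistence of excitation, high gain, almost sure convergence, necessary and sufficient condition.

## I. Introduction

In a sensor network without a fusion center, a node often cannot identify a parameter from its own data. Consensus+innovations algorithms therefore combine a local correction, with gain $\alpha$, and an averaging step, with gain $\beta$. On noisy links the averaging step also injects noise, so convergence depends on how the two gains are chosen.

The discrete-time theory was developed by Kar, Moura and Ramanan [2] and Kar and Moura [3]. Wang et al. [4] treated dependent observation matrices with monotone vanishing gains and noise-free links. Zhang et al. [5] allowed additive and multiplicative link noises independent of the regressors, with monotone square summable gains. These works give sufficient conditions on the gains. They include random graphs and sensing noises, which are not considered here.

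In continuous time, Chen et al. [6] and Javed et al. [7] studied exponential stability under deterministic cooperative excitation. The closest work is that of Fu, Chen and Li [1]. Their convergence theorem [1, Theorem 3] assumes a balanced digraph, bounded measurement matrices independent of the additive noises, a stochastic excitation condition, and
$$\alpha(t)=\mathcal O(t^{-1/2-\varepsilon_1}),\qquad \beta(t)=\mathcal O(t^{-1/2-\varepsilon_2}),\qquad 0<\varepsilon_1\le\varepsilon_2\le\tfrac12. \tag{1}$$
Its conclusion is mean square convergence. Multiplicative noises are left there as an open problem.

Unlike a discrete-time step size, a continuous-time innovation gain can be arbitrarily large without making the homogeneous equation unstable. It can, however, slow convergence, because the error then follows the moving kernel of the measurement matrix. For a single deterministic noise-free estimator, the relevant estimates go back to [8], [9]. Barabanov and Ortega [10] treated varying excitation levels, and Chitour, Mason and Prandi [11] determined the order of the worst decay rate. The factor $\min\{\alpha_m,1/\alpha_m\}$ and the moving-kernel mechanism used below come from this literature.

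For stochastic differential equations (SDEs) with a stable deterministic drift and fading noise, Chan and Williams [12] and Appleby et al. [13] found exact conditions for almost sure convergence. Our Gaussian-tail series is modeled on [13].

The contributions are the following.

- We replace (1) by two conditions, (M) and (S), which require no decay, monotonicity or comparability of the gains. For bounded, persistently excited measurement matrices they give mean square and almost sure convergence, respectively (Theorem 1). Independence is not needed, and multiplicative noises are allowed. On a strongly connected digraph, balanced or not, joint excitation of the nodes is enough.
- We show that (M) and (S) cannot be weakened (Theorem 2). If either fails, some bounded, persistently excited measurement process violates the corresponding convergence. This holds on each of the graphs considered, given at least two nodes, parameter dimension at least two, and constant noise intensities that are not all zero.
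- The criteria reveal two effects. Exchanging adjacent time windows of a gain schedule can destroy the convergence guarantee. Random excitation can also require faster decay of the noise than the classical almost sure test does.

Section II gives the model. Sufficiency is proved in Section III and necessity in Section IV. Section V contains two examples and Section VI concludes. All lemmas are proved in Appendix A.

*Notation.* $|\cdot|$: Euclidean norm or induced matrix norm; $\mathbf 1$: vector of $N$ ones; $\otimes$: Kronecker product; $x\wedge y=\min\{x,y\}$; $f\asymp g$: $f/g$ is bounded above and away from zero; $c,C$: positive deterministic constants that may change from line to line. The constants in Lemmas 2–5 do not depend on the gains.

## II. Problem Formulations

Fix a digraph on $N$ nodes with weights $a_{ij}\ge0$, $a_{ii}=0$, and Laplacian $\mathcal L$. We assume that $\pi^\top\mathcal L=0$ for a probability vector $\pi$ with positive entries. Every balanced digraph and every strongly connected digraph has this property.

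Node $i$ observes $dz_i=H_i(t)\theta\,dt$, where $\theta\in\mathbb R^n$ is unknown, and runs the algorithm of [1]:
$$d\theta_i=\alpha(t)H_i^\top(t)[dz_i-H_i(t)\theta_i\,dt]+\beta(t)\sum_j a_{ij}\big[(\theta_j-\theta_i)dt+\sigma_{ji}(t)\,dw_{ji}\big]. \tag{2}$$
Here $\sigma_{ji}(t)\in\mathbb R^n$, and $w=(w_{ji})$ is a standard Brownian motion for a filtration $\mathcal F(t)$ satisfying the usual conditions. Throughout, the gains are deterministic, nonnegative, Borel and locally bounded.

Put $e_i=\theta_i-\theta$ and $\mathcal H=\operatorname{diag}(H_1,\dots,H_N)$. The stacked error satisfies
$$de=A(t)e\,dt+\beta\,dM,\qquad A=-\alpha\mathcal H^\top\mathcal H-\beta\mathcal L\otimes I_n,\qquad dM_i=\sum_j a_{ij}\sigma_{ji}\,dw_{ji}. \tag{3}$$

For stacked vectors, let $\langle x,y\rangle=\sum_i\pi_ix_i^\top y_i$, with norm $\|\cdot\|$. Write $\bar x=\sum_i\pi_ix_i$ and $x^\perp=x-\mathbf 1\otimes\bar x$, so that $\|x\|^2=|\bar x|^2+\|x^\perp\|^2$. Since $\pi^\top\mathcal L=0$,
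$$q(t,x):=-2\langle x,A(t)x\rangle=2\alpha\|\mathcal Hx\|^2+\beta\mathcal E(x),\qquad \mathcal E(x)=\sum_{i,j}\pi_ia_{ij}|x_i-x_j|^2. \tag{4}$$
Thus the transition matrix $\Phi(t,s)$ of $\dot x=Ax$ satisfies $\|\Phi(t,s)\|\le1$ for $t\ge s$. By the Cauchy–Schwarz inequality,
$$\|(\mathcal L\otimes I_n)x\|^2\le C\mathcal E(x). \tag{5}$$
If the graph is strongly connected, then $\mathcal E(x)$ vanishes only when $x^\perp=0$, and hence $\mathcal E(x)\ge c\|x^\perp\|^2$.

**Definition 1.** The algorithm *converges in mean square* if $\mathbb E\|e(t)\|^2\to0$ for every continuous adapted solution of (3) with $\mathbb E\|e(0)\|^2<\infty$. It *converges almost surely* if every such solution tends to zero a.s.

Fix $\Delta>0$. The multiples of $\Delta$ are called *grid points*, and the intervals $I_m=[m\Delta,(m+1)\Delta]$ are called *windows*. Set
$$\alpha_m=\int_{I_m}\alpha,\qquad \beta_m=\int_{I_m}\beta,\qquad g_m=\alpha_m\wedge\alpha_m^{-1}\in[0,1],\qquad V(s,t)=\int_s^t\beta^2,$$
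with $g_m=0$ if $\alpha_m=0$.

## III. Asymptotic Stabilities of the Solutions

**Assumption 1.** The processes $H_i$ and $\sigma_{ji}$ are progressively measurable. For some constant $\rho>0$, $|H_i(t)|\le\rho$ and $|\sigma_{ji}(t)|\le\rho(1+\|e(t)\|)$.

**Remark 1.** The measurement matrices may depend on past estimates and noises. Intensities $\sigma_{ji}=f_{ji}(\theta_j-\theta_i)$ with $f_{ji}$ of linear growth are included.

We treat two forms of excitation in parallel.

**Condition 1.** For some $\mu>0$ and some deterministic $m_0$, one of the following holds a.s. for all $m\ge m_0$.

**(J)** *Joint excitation.* The graph is strongly connected, and
$$\mathbb E\Big[\int_{I_m}\alpha\sum_i\pi_iH_i^\top H_i\,dr\,\Big|\,\mathcal F(m\Delta)\Big]\ge\mu\alpha_mI_n .$$

**(F)** *Full excitation.* As quadratic forms in $x\in\mathbb R^{Nn}$,
$$\mathbb E\Big[\int_{I_m}q(r,x)\,dr\,\Big|\,\mathcal F(m\Delta)\Big]\ge\mu\alpha_m\|x\|^2 .$$

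Conditional excitation conditions of this kind are due to Guo [14]; see [15], [4] for networks. The hypotheses of [1, Theorem 3] imply (F), as Corollary 1 shows. Up to the constant, (J) requires the inequality in (F) only for consensus vectors $x$.

For grid points $s<t$ and a *cap* $v\ge0$, define
$$\Lambda_v(s,t)=\inf_u\bigg\{\int_s^t\Big(\frac{\dot u^2}{\alpha}+\beta u^2\Big)dr+\sum_{I_m\subset[s,t]}(g_m\wedge v)\big(1-u(m\Delta)\big)^2\bigg\}. \tag{6}$$
The expression in braces is the *cost* of $u$, with $0/0=0$ and $x/0=\infty$ for $x>0$. In case (J), the infimum is over all absolutely continuous $u:[s,t]\to\mathbb R$. In case (F), only $u\equiv0$ is allowed, so $\Lambda_v=\sum(g_m\wedge v)$. Each statement below uses the version of $\Lambda$ belonging to the case under consideration. We put $\Lambda_v(s,\infty)=\sup_t\Lambda_v(s,t)$.

**Condition 2.** The two gain conditions are as follows.

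**(M)** There are grid points $T_0<T_1<\cdots$ such that
$$\inf_k\Lambda_1(T_k,T_{k+1})>0,\qquad V(T_k,T_{k+1})\to0 .$$

**(S)** There are grid points $T_0<T_1<\cdots$ and positive numbers $v_k\ge V(T_k,T_{k+1})$ such that
$$\inf_k\Lambda_{v_k}(T_k,T_{k+1})>0,\qquad \sum_k\exp(-\epsilon/v_k)<\infty\quad\text{for every }\epsilon>0 .$$

We call the intervals $[T_k,T_{k+1}]$ *blocks*.

**Remark 2.** The path $u$ represents the disagreement among the nodes. At $u=0$ they agree, and excitation damps the error by an amount of order at least $g_m$ per window. At $u=1$ each node's error may lie in the kernel of its own measurement matrix, and only the links damp it. Moving between these states costs $\dot u^2/\alpha$.

The cap accounts for randomness. Excitation can be absent from about $1/v$ prescribed windows with probability $\exp(-\mathcal O(1/v))$. A noise of variance $v$ produces a deviation of fixed size with a probability of the same form.

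The stability proof has four steps.

(I) We record elementary properties of (6).

**Lemma 1.**

(i) $\Lambda_v$ is superadditive over adjacent intervals and nondecreasing in $v$. Moreover, $(v\wedge1)\Lambda_1\le\Lambda_v\le\Lambda_1$.

(ii) In case (J), let $G=\sum_{I_m\subset[s,t]}g_m$. Then
$$\bigg(\frac1G+\int_s^t\alpha+\frac1{\int_s^t\beta}\bigg)^{-1}\le\Lambda_1(s,t)\le G\wedge\int_s^t\beta,\qquad \Lambda_1(s,t)\ge\frac13\sum_{I_m\subset[s,t]}g_m\wedge\beta_m .$$

(iii) (S) implies (M). Conversely, (M) implies (S) if $V(0,\infty)<\infty$, or if its blocks satisfy $V(T_k,T_{k+1})=\mathcal O(k^{-\eta})$ for some $\eta>0$.

(II) We estimate the dissipation in one window. Let $x(r)=\Phi(r,s)x_0$, where $s\ge m_0\Delta$ is a grid point and $x_0$ is a deterministic unit vector. Put
$$x^m=x(m\Delta),\qquad D_m=\int_{I_m}q(r,x(r))\,dr=\|x^m\|^2-\|x^{m+1}\|^2,\qquad \varepsilon=\frac{\mu}{6\mu+24\rho^2}.$$
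Let $B_m=\{|\bar x^m|^2\ge1-3\varepsilon\}$ in case (J), and $B_m=\{\|x^m\|^2\ge1-3\varepsilon\}$ in case (F).

**Lemma 2.** Let Assumption 1 and Condition 1 hold, and let $m\Delta\ge s$. In case (F), assume also that $\beta_m\le1$. There is an $\mathcal F((m+1)\Delta)$-measurable variable $X_m$ such that, for a constant $C_0$,
$$0\le X_m\le C_0\alpha_m,\qquad X_m\le C_0(1+\alpha_m^2)D_m,\qquad \mathbb E[X_m\mid\mathcal F(m\Delta)]\ge\tfrac\mu2\alpha_m1_{B_m}.$$

(III) We show that a large value of (6) forces contraction.

**Lemma 3.** Under Assumption 1 and Condition 1, there are constants $K$ and $\kappa\in(0,1)$ with the following property. Let $0<v\le1$, and let $m_0\Delta\le s<t$ be grid points with $\Lambda_v(s,t)\ge K$. In case (F), assume that $\beta_m\le1$ for the windows in $[s,t]$. Then
$$P\{\|\Phi(t,s)\|>\kappa\mid\mathcal F(s)\}\le\exp(-1/v).$$

(IV) We bound the noise response $y_s(r)=e(r)-\Phi(r,s)e(s)$.

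**Lemma 4.** Let Assumption 1 hold, and let $0<v\le1$ with $V(s,t)\le v$. Then
$$\sup_{s\le r\le t}\mathbb E\|y_s(r)\|^2\le Cv\big(1+\mathbb E\|e(s)\|^2\big).$$
If also $0<\delta\le1$ and $v\le c\delta^2$, then
$$P\Big\{\max_{s\le r\le t}\|y_s(r)\|\ge\delta(1+\|e(s)\|)\Big\}\le\exp(-c\delta^2/v).$$

**Theorem 1.** Let Assumption 1 and Condition 1 hold. Under (M), the algorithm converges in mean square. Under (S), it converges both in mean square and almost surely.

*Proof.* Either condition gives $\beta_m^2\le\Delta\int_{I_m}\beta^2\to0$. Merge the blocks in consecutive groups of a fixed size $L$, adding their caps under (S). By Lemma 1(i), a large $L$ makes the infimum in Condition 2 at least $K$. The series condition is preserved, because
$$\exp\Big(-\frac{\epsilon}{v_1+\dots+v_L}\Big)\le\sum_{l=1}^L\exp\Big(-\frac{\epsilon}{Lv_l}\Big).$$
After finitely many blocks are discarded, Lemmas 3 and 4 apply to every block.

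Assume (M), and write $V_k=V(T_k,T_{k+1})$ and $f_k=(\mathbb E\|e(T_k)\|^2)^{1/2}$. Lemma 3 with $v=1$ gives
$$\mathbb E\big[\|\Phi(T_{k+1},T_k)\|^2\mid\mathcal F(T_k)\big]\le\kappa^2+(1-\kappa^2)\exp(-1)=:\kappa_1^2<1 .$$
Minkowski's inequality and Lemma 4 yield $f_{k+1}\le\kappa_1f_k+C\sqrt{V_k}(1+f_k)$. Hence, for some $\kappa_2<1$ and all large $k$,
$$f_{k+1}\le\kappa_2f_k+C\sqrt{V_k},\qquad \sup_{T_k\le t\le T_{k+1}}\mathbb E\|e(t)\|^2\le C(f_k^2+V_k). \tag{7}$$
Since $V_k\to0$, mean square convergence follows.

Now assume (S), which implies (M), and fix $0<\delta\le(1-\kappa)/2$. Apply Lemmas 3 and 4 with $v=v_k$. By the Borel–Cantelli lemma, a.s. for all large $k$,
$$\|\Phi(T_{k+1},T_k)\|\le\kappa,\qquad \max_{[T_k,T_{k+1}]}\|y_{T_k}\|\le\delta(1+\|e(T_k)\|).$$
Then $\|e(T_{k+1})\|\le(\kappa+\delta)\|e(T_k)\|+\delta$, so $\limsup_k\|e(T_k)\|\le2\delta/(1-\kappa)$. Within the block, $\|e(t)\|\le(1+\delta)\|e(T_k)\|+\delta$. Letting $\delta\downarrow0$ along a sequence proves $e(t)\to0$ a.s. ∎

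## IV. Asymptotic Convergence of the Algorithm

For the converse we use the additive noise model of [1].

**Assumption 2.** $N\ge2$, $n\ge2$, the $\sigma_{ji}$ are deterministic constant vectors, and $a_{ij}\sigma_{ji}\ne0$ for some $i,j$.

Fix the graph, the intensities, $\Delta$, the gains, and one of the cases (J) and (F). In case (J) the graph is strongly connected. A measurement process is *admissible* if it is bounded, progressively measurable and satisfies Condition 1 for some $\mu>0$, on some filtered space carrying the Brownian motion $w$.

**Theorem 2.** Let Assumption 2 hold.

(i) The algorithm converges in mean square for every admissible measurement process if and only if (M) holds.

(ii) It converges almost surely for every admissible measurement process if and only if (S) holds.

A counterexample can be chosen deterministic when (M) fails, and independent of $w$ when (S) fails.

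The next lemma turns paths of small cost in (6) into measurement matrices.

**Lemma 5.** Let Assumption 2 hold. Let $P_k=[s_k,t_k]$ be a finite or infinite ordered family of nonoverlapping intervals with grid endpoints, where a last interval may have $t_k=\infty$. Suppose that $v_k>0$ and $\Lambda_{v_k}(s_k,t_k)\le1$.

Then there are sets $S_k$ of at most $8/v_k$ windows of $P_k$, empty if $v_k\ge1$, and for each binary sequence $\xi=(\xi_m)$ there are deterministic $n\times n$ matrices $H_i^\xi(t)$ of norm at most one, with the following properties.

(i) Let the $\xi_m$ be i.i.d., independent of $w$, with $P\{\xi_m=1\}=\varrho\in(0,1]$. Then $H^\xi$ is admissible, for a filtration in which $(\xi_l)_{l\ge m}$ is independent of $\mathcal F(m\Delta)$.

(ii) For a fixed $\xi$ vanishing on $S_k$, if $t_k<\infty$, then
$$\max_{r\in P_k}\mathbb E\|y_{s_k}(r)\|^2\ge cV(s_k,t_k),$$
where $c$ depends only on the weighted graph, $\pi$ and the intensities.

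(iii) For a fixed $\xi$ vanishing on $S_k$, if $t_k=\infty$, then $\Phi(t,0)\not\to0$.

*Proof of Theorem 2.* Sufficiency is Theorem 1. For necessity, define
$$T_0=0,\qquad T_{k+1}=\text{the first grid point }t>T_k\text{ with }\Lambda_1(T_k,t)\ge1 . \tag{8}$$

*Step 1: the sequence (8) must be infinite.* Otherwise $\Lambda_1(T_k,\infty)\le1$ for some $k$. Apply Lemma 5 to this interval, with cap $1$ and $\xi\equiv1$. We get a deterministic admissible process and a vector $x_0$ with $\Phi(t,0)x_0\not\to0$. The solutions of (3) starting from $0$ and from $x_0$ differ by this deterministic function, so they cannot both tend to zero in probability. Both modes of convergence fail. From now on, let (8) be infinite.

*Step 2: mean square convergence.* Split each block of (8) into its last window and the remainder, omitting empty pieces. The remainder has $\Lambda_1<1$ by (8). The last window has $\Lambda_1\le1$, by taking $u=0$.

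Apply Lemma 5 to all these pieces, with caps $1$ and $\xi\equiv1$. The matrices are deterministic, so $y_s(r)$ is centered and independent of $\mathcal F(s)$. Hence $\mathbb E\|e(r)\|^2\ge\mathbb E\|y_s(r)\|^2$. One piece of each block carries at least half of its $V$, and therefore
$$\max_{T_k\le t\le T_{k+1}}\mathbb E\|e(t)\|^2\ge cV(T_k,T_{k+1}). \tag{9}$$
Mean square convergence for this process thus implies (M).

*Step 3: almost sure convergence.* Suppose that (S) fails. Then $V(0,\infty)=\infty$, since otherwise (8) and Lemma 1(iii) would give (S). Define
$$T_0^*=0,\qquad T^*_{k+1}=\text{the first grid point }t>T_k^*\text{ with }\Lambda_{V(T_k^*,t)}(T_k^*,t)\ge1 . \tag{10}$$
This sequence is infinite. Indeed, $\Lambda_v=\Lambda_1$ for $v\ge1$, and $\Lambda_1(s,\infty)=\infty$ for every grid point $s$ by (8) and superadditivity.

Since (S) fails, $\sum_k\exp(-2\epsilon/V(T_k^*,T^*_{k+1}))=\infty$ for some $\epsilon>0$. Split each block as in Step 2 and retain the piece $P_k=[s_k,t_k]$ with the larger value of $V$. With $v_k=V(s_k,t_k)>0$, we have
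$$\Lambda_{v_k}(s_k,t_k)\le1,\qquad \sum_k\exp(-\epsilon/v_k)=\infty .$$

Apply Lemma 5, choosing $\varrho>0$ so small that $(1-\varrho)^8\ge\exp(-\epsilon/2)$. The event $L_k=\{\xi=0\text{ on }S_k\}$ is independent of $\mathcal F(s_k)$ and has probability at least $\exp(-\epsilon/(2v_k))$.

Given $\mathcal F(s_k)$ and $\xi$, the vector $e(r)$, $r\in P_k$, is Gaussian with the covariance of $y_{s_k}(r)$. On $L_k$, Lemma 5(ii) supplies a time in $P_k$ and a unit direction in which the variance is at least $cv_k/(Nn)$. A real Gaussian variable with variance at least $\varsigma^2$, whatever its mean, exceeds $\delta$ in absolute value with probability at least $c\exp(-\delta^2/\varsigma^2)$. For a sufficiently small fixed $\delta>0$, it follows that
$$P\Big\{\max_{P_k}\|e\|\ge\delta\,\Big|\,\mathcal F(s_k)\Big\}\ge c\exp\Big(-\frac{\epsilon/2+C\delta^2}{v_k}\Big)\ge c\exp(-\epsilon/v_k).$$
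The $k$th event is $\mathcal F(s_{k+1})$-measurable, and the conditional probabilities have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many of these events occur a.s. Hence $\limsup_t\|e(t)\|\ge\delta$ a.s. ∎

**Remark 3.** Together with Theorem 1, this proof shows that no search over blocks is needed. Condition (M) holds exactly when (8) is infinite and $V(T_k,T_{k+1})\to0$. If (8) is infinite and $V(0,\infty)=\infty$, then (S) holds exactly when its series converges for the blocks (10), with $v_k=V(T_k^*,T_{k+1}^*)$.

We next verify that Theorem 1 contains the convergence theorem of [1]. Our $\Delta$ is the window length denoted there by $h\Delta$.

**Corollary 1.** Let the graph be balanced, and let Assumption 1 and (1) hold. Suppose that the symmetric part of $\mathbb E[\int_{I_m}A\,dr\mid\mathcal F(m\Delta)]$ is at most $-c_mI_{Nn}$ a.s., where $c_m$ is deterministic and $\liminf_m c_m m^{1/2+\varepsilon_1}>0$. Then the algorithm converges in mean square and almost surely.

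*Proof.* Take $\pi=\mathbf 1/N$. The hypothesis gives $\mathbb E[\int_{I_m}q(r,x)dr\mid\mathcal F(m\Delta)]\ge2c_m\|x\|^2$. By (1), $c_m\ge c\alpha_m$ for large $m$, so (F) holds. Testing with a consensus vector gives $\rho^2\alpha_m\ge c_m$. As $\alpha_m\to0$, we obtain $\sum g_m=\infty$. Also $V(0,\infty)<\infty$, so (M) holds, and (S) follows from Lemma 1(iii). ∎

**Corollary 2.** Let $\alpha(t)\asymp(t+1)^{-a}$ and $\beta(t)\asymp(t+1)^{-b}$, with $a,b\in\mathbb R$. Put $\nu=\max\{|a|,b\}$ in case (J) and $\nu=|a|$ in case (F). Then (M) and (S) are both equivalent to
$$\nu\le1\quad\text{and}\quad\nu<2b . \tag{11}$$
Suppose that (11) holds and $\nu<1$. Under Assumption 1 and Condition 1, $\mathbb E\|e(t)\|^2=\mathcal O(t^{\nu-2b})$. Under Assumption 2, some deterministic admissible process has $\limsup_t t^{2b-\nu}\mathbb E\|e(t)\|^2>0$.

*Proof.* We have $g_m\asymp(m+1)^{-|a|}$. By Lemma 1(ii) in case (J), and directly in case (F),
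$$\Lambda_1(s,t)\asymp\int_s^t(r+1)^{-\nu}dr .$$
If $\nu>1$, the integral over $[0,\infty)$ is finite and (M) fails. If $2b\le\nu$, then $V\ge c\Lambda_1$ and (M) again fails.

Under (11), the sequence (8) is infinite, and the integral of $(r+1)^{-\nu}$ over each block lies between two positive constants. Hence $V(T_k,T_{k+1})\asymp(T_k+1)^{\nu-2b}=\mathcal O(k^{\nu-2b})$, and Lemma 1(iii) gives (S). If $\nu<1$, then $T_{k+1}/T_k\to1$, also after the merging in Theorem 1. The two rate statements follow from (7) and (9). ∎

For such gains, [1, Theorem 3] covers only $1/2<a\le1$ and $b\ge a$, in case (F). The region (11) includes constant and growing innovation gains, and consensus gains that are not square integrable.

**Corollary 3.** Let Assumption 1 hold on a strongly connected graph. Suppose that $\mathcal H^\top\mathcal H$ is a Markov chain with respect to $\mathcal F(t)$, whose law converges to stationarity exponentially in total variation, uniformly in the initial state. Let $\operatorname{diag}(R_1,\dots,R_N)$ be its stationary mean. If $\sum_iR_i>0$, then the algorithm converges in mean square and almost surely for the gains of Corollary 2 with $|a|\le1$, $b\le1$ and $|a|<2b$.

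*Proof.* We have $|\mathbb E[H_i^\top(t)H_i(t)\mid\mathcal F(s)]-R_i|\le C\exp(-c(t-s))$. Thus, for large $\Delta$, the conditional mean of $\int_{I_m}\sum_i\pi_iH_i^\top H_i$ is uniformly positive definite. Since $\inf_{I_m}\alpha\ge c\alpha_m$, (J) holds. Apply Corollary 2 and Theorem 1. ∎

The Markovian result [1, Corollary 1] requires every $R_i$ to be positive definite. The joint condition $\sum_iR_i>0$ appears in discrete time in [4].

## V. Examples

Let $\Delta=1$ and let Assumption 2 hold.

**Example 1 (the order of the windows matters).** Consider case (J), with gains that are constant on each window. Cycle $k\ge1$ begins with three windows on which $\beta=0$. These are followed by $k^2$ windows on which $\alpha=0$ and $\beta=k^{-2}$. Thus $V(0,\infty)<\infty$.

Suppose first that $\alpha$ takes the values $(k^2,k^2,1)$ on the three initial windows. On the union of the third window and the rest of the cycle, Lemma 1(ii) gives $\Lambda_1\ge1/3$. So (M) and (S) hold, and the algorithm converges in both senses for every admissible process, although $\alpha\beta\equiv0$.

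Now use the order $(k^2,1,k^2)$. Let $u$ rise linearly from $0$ to $1$ on the first window, equal $1$ on the second, return linearly to $0$ on the third, and vanish on the rest of the cycle. Its cost is $3k^{-2}$ per cycle, so $\Lambda_1(0,\infty)<\infty$. By Step 1 of Theorem 2, convergence fails for a deterministic admissible process. Hence no criterion that is unchanged by such exchanges of adjacent windows can be exact.

**Example 2 (the cap matters).** Consider case (F), with $\alpha\equiv1$ and $\beta(t)=(\log(t+3))^{-\gamma}$, $\gamma>0$. Then $\Lambda_v(s,t)=(t-s)(v\wedge1)$, and (M) holds with $T_k=k$. We claim that (S) holds if and only if $\gamma>1$.

For $\gamma>1$, take $T_0=0$, $T_{k+1}-T_k=\lceil1/\beta(T_k)\rceil$ and $v_k=2\beta(T_k)$. Then $\Lambda_{v_k}\ge1$ and $V(T_k,T_{k+1})\le v_k\le2(\log(k+3))^{-\gamma}$, which gives (S).

For $\gamma\le1$, suppose that (S) holds, and put $l_k=T_{k+1}-T_k$. Then $l_kv_k\ge c$ and $v_k\ge l_k/\log^2(T_{k+1}+3)$. Since $v_k$ is bounded, the second inequality gives $T_k=\mathcal O(k^2)$. The two inequalities together give $v_k\ge c/\log k$ for large $k$. The series in (S) then diverges for small $\epsilon$, a contradiction.

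For a constant Hurwitz drift with the same noise intensity, the almost sure threshold is $\gamma>1/2$ [12], [13].

## VI. Conclusions

For bounded measurement matrices on a fixed graph, we have reduced the choice of gains in (2) to the scalar problem (6). Under Condition 1, (M) and (S) imply mean square and almost sure convergence, also with noise-dependent measurements and multiplicative noises. Under Assumption 2, no weaker gain conditions give these guarantees.

The necessity concerns the whole admissible class, so an individual measurement process may allow other gains. We have not treated necessity for scalar parameters, sensing noises, random graphs, or the general drift matrices of [1, Theorems 1 and 2].

## Appendix A. Supplementary Proofs

**Proof of Lemma 1.** (i) The cost is additive over adjacent intervals, and restrictions of allowed paths are allowed. The other claims follow from $(v\wedge1)g_m\le g_m\wedge v\le g_m$ and the monotonicity of $g_m\wedge v$ in $v$.

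(ii) The paths $u\equiv0$ and $u\equiv1$ give the upper bound. For the first lower bound, assume $G>0$ and $\int_s^t\beta>0$, since otherwise it is trivial. Given $u$ of finite cost, let $r$ minimize $|u|$ on $[s,t]$, and let $r'$ minimize $|1-u|$ over the grid points of $[s,t)$. Then
$$u(r)^2\le\frac{\int\beta u^2}{\int\beta},\qquad |u(r')-u(r)|^2\le\int\alpha\int\frac{\dot u^2}{\alpha},\qquad (1-u(r'))^2\le\frac{\sum g_m(1-u(m\Delta))^2}{G}.$$
Apply the Cauchy–Schwarz inequality to $1\le|u(r)|+|u(r')-u(r)|+|1-u(r')|$. For the last bound, use this estimate on each window, together with $\alpha_m\le1/g_m$ and (i).

(iii) Under (S), $v_k\to0$ and $\Lambda_1\ge\Lambda_{v_k}$, so (M) holds. For the converses, let $\lambda>0$ be the infimum in (M).

If $V(0,\infty)<\infty$, form the $j$th new block from the next $2^j$ old ones. Give it the cap $v_j$ equal to $2^{-j}$ plus its value of $V$. By (i), $\Lambda_{v_j}\ge\lambda$. Moreover, $\sum\exp(-\epsilon/v_j)\le\sum v_j/\epsilon<\infty$.

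In the polynomial case, start at index $k=1$. A new block starting at old index $k$ consists of $\lceil k^{\eta/2}\rceil$ old blocks and receives the cap $Ck^{-\eta/2}$. For a large $C\ge1$, this cap dominates its $V$, and its capped $\Lambda$ is at least $\lambda$. The $j$th new block has $k\ge j$, so the series converges. ∎

**Proof of Lemma 2.** In both cases we compare the solution with a frozen vector, following the classical argument of [8], [9].

*Case (J).* Put $\tilde x=x-\mathbf 1\otimes\bar x^m$. Then $\dot{\tilde x}=-\beta(\mathcal L\otimes I_n)\tilde x-\alpha\mathcal H^\top\mathcal Hx$, and the first term is dissipative by (4). For $r\in I_m$,
$$\|\tilde x(r)\|\le\|(x^m)^\perp\|+\rho\int_{I_m}\alpha\|\mathcal Hx\|\le\|(x^m)^\perp\|+\rho\sqrt{\alpha_mD_m/2}.$$
Consequently,
$$Y_m:=\int_{I_m}\alpha\|\mathcal H(\mathbf 1\otimes\bar x^m)\|^2\le D_m+2\rho^2\int_{I_m}\alpha\|\tilde x\|^2\le(1+2\rho^4\alpha_m^2)D_m+4\rho^2\alpha_m\|(x^m)^\perp\|^2 .$$
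Let $X_m$ be the positive part of $Y_m-4\rho^2\alpha_m\|(x^m)^\perp\|^2$. Since also $Y_m\le\rho^2\alpha_m$, both upper bounds hold. On $B_m$ we have $\|(x^m)^\perp\|^2\le3\varepsilon$, so (J) gives
$$\mathbb E[X_m\mid\mathcal F(m\Delta)]\ge\alpha_m\big(\mu(1-3\varepsilon)-12\rho^2\varepsilon\big)=\mu\alpha_m/2 .$$

*Case (F).* By (4) and (5), $\|Ax\|^2\le C(\alpha+\beta)q(r,x)$. Thus $\|x(r)-x^m\|^2\le C(\alpha_m+\beta_m)D_m$ on $I_m$. The form $q(r,\cdot)$ is positive semidefinite and at most $C(\alpha+\beta)\|\cdot\|^2$. Since $\beta_m\le1$,
$$Y_m:=\int_{I_m}q(r,x^m)\,dr\le2D_m+C(\alpha_m+\beta_m)^2D_m\le C(1+\alpha_m^2)D_m .$$
Set
$$X_m=2\int_{I_m}\alpha\|\mathcal Hx^m\|^2+\big(\beta_m\mathcal E(x^m)\big)\wedge(\mu\alpha_m).$$
Then $X_m\le Y_m$ and $X_m\le(2\rho^2+\mu)\alpha_m$. As $\mathcal E(x^m)$ is $\mathcal F(m\Delta)$-measurable, (F) gives
$$\mathbb E[X_m\mid\mathcal F(m\Delta)]\ge\mathbb E[Y_m\mid\mathcal F(m\Delta)]\wedge(\mu\alpha_m)\ge\mu\alpha_m\|x^m\|^2 .$$
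On $B_m$ this is at least $\mu\alpha_m/2$, because $\varepsilon<1/6$. ∎

**Proof of Lemma 3.** Fix a deterministic unit vector $x_0$ and let $E=\{\|x(t)\|^2\ge1-\varepsilon\}$. All sums are over the windows in $[s,t]$. We first claim that, on $E$,
$$\sum_m(g_m\wedge v)1_{B_m}\ge\Lambda_v(s,t)-C . \tag{A.1}$$
In case (F) every $B_m$ occurs on $E$, and the claim is immediate.

In case (J), let $f$ equal $1$ on $(-\infty,1-3\varepsilon]$, equal $0$ on $[1-2\varepsilon,\infty)$, and be linear in between. Take $u=f(|\bar x|^2)$ in (6). The three parts of its cost are bounded as follows.

- Since $\pi^\top\mathcal L=0$, we have $|\dot{\bar x}|\le\rho\alpha\|\mathcal Hx\|$. Hence $\dot u^2/\alpha\le Cq(r,x)$ a.e.
- On $E$, $u(r)>0$ implies $\|x^\perp(r)\|^2\ge\varepsilon$. Strong connectivity gives $\beta u^2\le Cq(r,x)$.
- At grid points, $(1-u(m\Delta))^2\le1_{B_m}$.

Since $\int_s^tq(r,x(r))\,dr\le1$, this proves (A.1).

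Now put $W_m=(g_m\wedge v)X_m/(C_0\alpha_m)$, with $W_m=0$ if $\alpha_m=0$, and let $\overline W_m=\mathbb E[W_m\mid\mathcal F(m\Delta)]$. Lemma 2 and $g_m(1+\alpha_m^2)\le2\alpha_m$ give
$$0\le W_m\le v,\qquad \sum_mW_m\le2\sum_mD_m\le2,\qquad \overline W_m\ge c(g_m\wedge v)1_{B_m}.$$
Since $\exp(-r)\le1-r/2$ on $[0,1]$, we have $\mathbb E[\exp(-W_m/v)\mid\mathcal F(m\Delta)]\le\exp(-\overline W_m/(2v))$. Successive conditioning yields
$$\mathbb E\Big[\exp\Big(\frac1v\sum_m\big(\tfrac12\overline W_m-W_m\big)\Big)\,\Big|\,\mathcal F(s)\Big]\le1 .$$
By (A.1) and Markov's inequality, $P\{E\mid\mathcal F(s)\}\le\exp(-(cK-C)/v)$.

Choose an $(\varepsilon/4)$-net of the unit sphere, with $R$ points, and choose $K$ so that $cK-C\ge1+\log R$. Since $v\le1$, the union of the corresponding events $E$ has conditional probability at most $\exp(-1/v)$. Outside this union, using $\|\Phi(t,s)\|\le1$, we get
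$$\|\Phi(t,s)\|\le\sqrt{1-\varepsilon}+\varepsilon/4\le1-\varepsilon/4=:\kappa .\qquad∎$$

**Proof of Lemma 4.** The linear growth bounds give $\mathbb E\sup_{r\le t}\|e(r)\|^2<\infty$. The process $y=y_s$ is adapted and solves $dy=Ay\,dr+\beta\,dM$ with $y(s)=0$. By Itô's formula,
$$\|y(r)\|^2+\int_s^rq(\tau,y)\,d\tau=\int_s^r\beta^2\sum_{i,j}\pi_ia_{ij}^2|\sigma_{ji}|^2\,d\tau+Z(r),\qquad Z(r)=2\int_s^r\beta\langle y,dM\rangle . \tag{A.2}$$
Put $R=1+\|e(s)\|$, so that $1+\|e(r)\|\le R+\|y(r)\|$. Taking expectations and applying Gronwall's inequality proves the first assertion.

For the second, stop at the first time that $\|y\|=\delta R$, or at $t$ if this comes earlier. Up to this time, the first term on the right of (A.2) is at most $CvR^2$, and the quadratic variation of $Z/R^2$ is at most $C\delta^2v$. If $Cv\le\delta^2/2$, reaching the level $\delta R$ requires $Z/R^2\ge\delta^2/2$. A continuous local martingale starting from zero, with quadratic variation at most $b$, reaches a level $a>0$ with probability at most $\exp(-a^2/(2b))$. This gives the assertion. ∎

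**Proof of Lemma 5.**

*Step 1: the scalar path.* On each $P_k$ choose an allowed path $u_0$ of cost at most $2$, for the cap $v_k$. On bounded intervals, and in case (F), this is immediate.

For an unbounded interval in case (J), choose such paths $u^{(l)}$ on bounded initial parts that exhaust it. Truncating them to $[0,1]$ does not increase their costs. Along a subsequence, $u^{(l)}(s_k)$ converges and $\dot u^{(l)}/\sqrt\alpha$, extended by zero, converges weakly in $L^2$. The paths then converge pointwise to a locally absolutely continuous path. Its cost is at most $2$, by weak lower semicontinuity and Fatou's lemma.

Put $u=1\wedge(2\max\{u_0,0\})$ on $P_k$, and $u=0$ outside the intervals. Jumps at their endpoints are harmless. In case (F), $u\equiv0$. Let $U_k$ be the set of windows of $P_k$ with $u(m\Delta)<1$, that is, with $u_0(m\Delta)<1/2$. Then
$$\int_{P_k}\Big(\frac{\dot u^2}{\alpha}+\beta u^2\Big)\le8,\qquad \sum_{m\in U_k}g_m\wedge v_k\le8 . \tag{A.3}$$
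Define $S_k=\{m\in U_k:g_m>v_k\}$. It has at most $8/v_k$ elements and is empty if $v_k\ge1$.

For a window of $P_k$ outside $U_k$, we have $u(m\Delta)=1$, and so
$$g_m\max_{I_m}(1-u)^2\le g_m\alpha_m\int_{I_m}\frac{\dot u^2}{\alpha}\le\int_{I_m}\frac{\dot u^2}{\alpha}.$$
On $U_k\setminus S_k$ we have $g_m=g_m\wedge v_k$. Therefore, if $\xi$ vanishes on $S_k$,
$$\sum_{I_m\subset P_k}\xi_mg_m\max_{I_m}(1-u)^2\le16 . \tag{A.4}$$

*Step 2: the matrices.* Relabel the nodes so that $a_{1j}\sigma_{j1}\ne0$ for some $j$. Choose orthonormal $d_1,d_2\in\mathbb R^n$ with $d_1=\sigma_{j1}/|\sigma_{j1}|$, and put
$$d(\varphi)=d_1\cos\varphi+d_2\sin\varphi,\qquad Q(\varphi)=I_n-d(\varphi)d(\varphi)^\top .$$
Choose an interior point $\tau_m$ of $I_m$ such that $I_m'=[\tau_m,(m+1)\Delta)$ satisfies $\int_{I'_m}\alpha=\alpha_m/2$. Define functions $\chi$ and $\varphi$ to be zero except as follows.

- If $\alpha_m\le1$, set $\chi=\xi_m(1-u)$ on $I_m'$.
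- If $\alpha_m>1$, set $\varphi=\xi_m(1-u)\omega$ on $I_m'$, where $\omega(r)=1-\big|\frac4{\alpha_m}\int_{\tau_m}^r\alpha-1\big|$.

The function $\omega$ rises from $0$ to $1$ and returns to $0$, and $\int_{I_m'}\dot\omega^2/\alpha=8/\alpha_m=8g_m$. Finally, set
$$p_1=d(\varphi),\qquad p_i=d(\varphi+u)\quad(i\ge2),\qquad H_i^\xi=I_n-(1-\chi)p_ip_i^\top .$$
These matrices are symmetric and have norm at most one. The stacked vector $p$ has $\|p\|=1$ and is locally absolutely continuous on each $P_k$. Dropping the superscript, we have
$$H_ip_i=\chi p_i,\qquad H_i\dot p_i=\dot p_i,\qquad |p_i-p_1|\le u . \tag{A.5}$$

*Step 3: excitation.* Take the usual augmentation of the filtration generated by $w$, with $\xi_m$ revealed at time $\tau_m$. Since $\tau_m>m\Delta$, the sequence $(\xi_l)_{l\ge m}$ is independent of $\mathcal F(m\Delta)$. The process $H^\xi$ is progressively measurable.

The largest eigenvalue of $d(\varphi)d(\varphi)^\top+d(\varphi+u)d(\varphi+u)^\top$ is $1+\cos u$. Thus, for $0\le u\le1$,
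$$Q(\varphi)+Q(\varphi+u)\ge(1-\cos u)I_n\ge\tfrac13u^2I_n . \tag{A.6}$$
Suppose that $\xi_m=1$, and consider times in $I_m'$.

If $\alpha_m\le1$, then $H_i^2\ge(1-u)^2I_n$ and $H_i^2\ge I_n-p_ip_i^\top$. By (A.6),
$$H_1^2+H_2^2\ge\max\{(1-u)^2,u^2/3\}I_n\ge cI_n .$$

If $\alpha_m>1$, then $H_1=Q(\varphi)$ and $H_2=Q(\varphi+u)$. Also $|Q(\omega)-Q(\varphi)|\le|\omega-\varphi|\le u$. Using (A.6),
$$Q(\omega)\le2Q(\varphi)+2u^2I_n\le8(H_1^2+H_2^2),\qquad \int_{I_m'}\alpha Q(\omega)=\frac{\alpha_m}2\int_0^1Q(r)\,dr\ge c\alpha_mI_n .$$

Since $\xi_m=1$ with conditional probability $\varrho$, the inequality in (J) holds with $\mu=c\varrho$. In case (F) we have $u=0$, so in these two situations every $H_i$ equals $I_n$ or $Q(\omega)$, respectively. Each node is then excited separately, and (F) holds. This proves (i).

*Step 4: a direction that is weakly damped.* Fix $\xi$ vanishing on $S_k$, and put
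$$\ell=\frac{\|\dot p\|^2}{\alpha}+\alpha\chi^2+\beta u^2 .$$
On $I_m'$ with $\alpha_m>1$, we have $\|\dot p\|\le2|\dot u|+\xi_m(1-u)|\dot\omega|$. Elsewhere, $\|\dot p\|\le|\dot u|$. By (A.3) and (A.4),
$$\int_{P_k}\ell\le8\cdot8+16\cdot16=320 . \tag{A.7}$$
For any vector $x$, (A.5) and $\pi^\top\mathcal L=0$ give
$$\langle\dot p,x\rangle+\langle p,Ax\rangle=\langle\dot p-\alpha\chi p,\mathcal Hx\rangle-\beta\langle p-\mathbf 1\otimes p_1,(\mathcal L\otimes I_n)x\rangle .$$
By (4) and (5), for a.e. $r\in P_k$,
$$|\langle\dot p,x\rangle+\langle p,Ax\rangle|\le C\sqrt{\ell(r)\,q(r,x)} . \tag{A.8}$$

*Step 5: proof of (ii).* Write $y=y_{s_k}$ and $F=\max_{P_k}\mathbb E\|y\|^2$. For $[r,r']\subset P_k$, integration by parts gives
$$\int_r^{r'}\beta\langle p,dM\rangle=\langle p,y\rangle\Big|_r^{r'}-\int_r^{r'}\big(\langle\dot p,y\rangle+\langle p,Ay\rangle\big)d\tau .$$
Since $0\le\varphi\le1$, we have $p_1^\top\sigma_{j1}\ge|\sigma_{j1}|\cos1$. The link noises are independent, so the left side has second moment at least $c_1V(r,r')$ for a constant $c_1>0$.

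By (A.2), $\mathbb E\int_r^{r'}q(\tau,y)\,d\tau\le F+CV(r,r')$. Thus (A.8) and the Cauchy–Schwarz inequality yield
$$c_1V(r,r')\le6F+C_1\Big(\int_r^{r'}\ell\Big)\big(F+V(r,r')\big).$$
By (A.7), $P_k$ can be divided into at most $\lceil640C_1/c_1\rceil$ intervals, on each of which $C_1\int\ell\le c_1/2$. Each of them has $V(r,r')\le CF$. Summing proves (ii).

*Step 6: proof of (iii).* For $s\ge s_k$, let $x(t)=\Phi(t,s)p(s)$. Then $\int_s^\infty q(r,x(r))\,dr\le1$, and (A.8) gives
$$\langle p(t),x(t)\rangle\ge1-C\Big(\int_s^\infty\ell\Big)^{1/2},\qquad t\ge s .$$
By (A.7), the right side is at least $1/2$ for large $s$. Hence $\Phi(t,s)\not\to0$. Since $\Phi(s,0)$ is invertible, $\Phi(t,0)\not\to0$. ∎
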